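\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bt}{{\bf t}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\be}{{\bf e}}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title{How Far Minimum Contamination and $\beta$-Aberration Can Disagree for Three-Level Orthogonal Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Lin [arXiv:1409.1012] showed that the minimum $\beta$-aberration and minimum contamination criteria can rank three-level orthogonal arrays differently. We study how large the disagreement can be. Consider two arrays of strength two, with $m$ factors and a common run size at most $n$, that are tied at all lower orders. Let $L_k$ be the largest factor by which an array with no greater $\beta_{k+1}$ can exceed the other in its $k$th-order contamination. For each fixed odd $k=2h-1\ge3$, we prove that $L_k-1$ has exact order $(n/m^{h+1})^{1/h}$ when $n$ lies between a large multiple of $m$ and a small multiple of $m^h$. For $k=3$ and $m\ll n\ll m^2$ we obtain $L_3\le1+(9/4+o(1))\sqrt{n/m^3}$, and we construct an infinite sequence of pairs attaining the constant $9/4$. When $n$ is a sufficiently large multiple of $m^2$, $L_3$ comes arbitrarily close to its universal upper bound $8/5$. For even $k\ge4$, a run size linear in $m$ already allows $L_k>2$.
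\end{abstract}

\noindent\textit{MSC:} Primary 62K15; secondary 62K05, 05B15.

\noindent\textit{Keywords:} alias matrix, indicator function, nonregular design, quantitative factor, wordlength enumerator.

\section{Introduction}\label{se:intro}

When a linear model is fitted to a screening experiment, the omitted effects bias the estimates. The \textit{contamination} $\lambda_k$ measures the bias that $k$th-order effects pass to the linear effects. Aberration criteria are commonly justified by showing that they control this bias. For two-level orthogonal arrays with $m$ factors the justification is an identity, $\lambda_k=(k+1)A_{k+1}+(m-k+1)A_{k-1}$, where $(A_1,A_2,\ldots)$ is the generalized wordlength pattern. It is due to Tang and Deng (1999), and Xu and Wu (2001) gave its counterpart for qualitative factors with more levels.

For quantitative factors, Cheng and Ye (2004) introduced the \textit{$\beta$-wordlength pattern} and the \textit{minimum $\beta$-aberration criterion}. Tang and Xu (2014) proved that this criterion minimizes $\lambda_2,\ldots,\lambda_r$ among arrays of strength $r$. Yang and Lin (2014) expressed every $\lambda_k$ of a three-level array as a combination of $\beta_{k+1}$ and $\beta_{k-1}$ plus a remainder. They proved that the two criteria are equivalent when $m=r+1$, and they found 18-run arrays that the criteria rank in opposite orders. The journal version of that work, Lin, Yang and Cheng (2017), reports that the selected optimal designs can also differ.

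These results show that a disagreement exists, but they do not give its size. An experimenter who uses $\beta$-aberration needs to know whether the extra contamination is one percent or a factor of two. The remainder of Yang and Lin does not answer this directly, since its coefficients are as large as the coefficient of $\beta_{k+1}$. We know of no earlier result describing how the loss depends on the numbers of runs and factors.

We show that, for three-level arrays of strength two, the answer depends on the parity of $k$. If $k=2h-1\ge3$ is fixed and the run size $n$ is at most a small multiple of $m^h$, then every such array satisfies
\[
\lambda_k=\{(k+1)\beta_{k+1}+m\beta_{k-1}\}\Big\{1+O\big((n/m^{h+1})^{1/h}\big)\Big\}.
\]
This extends the justification of Tang and Xu, in approximate form, to odd orders above the strength. For every $n$ in this range that exceeds a suitable multiple of $m$, we construct oppositely ranked arrays whose contaminations differ by a relative amount of the same order as the error. For $k=3$ we also find the best constant in the asymptotic bound, and we show that the approximation breaks down when $n$ is of order $m^2$. For even $k\ge4$ it breaks down when $n$ is of order $m$.

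The upper bounds use averages over pairs of runs, as in the moment method of Xu (2003) and the wordlength enumerator of Tang and Xu (2021), together with an argument of the type used by Welch (1974). The constructions start from classical ingredients, namely BCH codes and the polynomial arrays of Bush (1952).

Section~\ref{se:bk} fixes the notation and defines the loss. Section~\ref{se:th} treats general orders. Section~\ref{se:comp} gives sharper results for the third order, and Section~\ref{se:re} contains concluding remarks. The proofs of the main results are in the Appendix.

\section{Background and notation}\label{se:bk}

Let $D$ be an $OA(n,3^m,2)$, that is, an array with $n$ runs and $m$ three-level factors in which any two columns contain all nine level pairs equally often. Repeated runs are allowed. The levels are coded as $-1,0,1$ and identified with the field $\F_3$. The orthonormal contrasts are
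\[
c_0(x)=1,\qquad c_1(x)=\sqrt{3/2}\,x,\qquad c_2(x)=\sqrt2\,(3x^2/2-1).
\]
A \textit{word} is a vector $\bt\in\{0,1,2\}^m$. Its degree is $|\bt|=\sum_jt_j$, and $\nu_i(\bt)$ is the number of its entries equal to $i$. Entries 1 and 2 are called linear and quadratic. Let $\be_l$ be the $l$th unit vector. With $\bx$ a uniformly chosen run of $D$, put
\[
C_\bt(\bx)=\prod_{j=1}^mc_{t_j}(x_j),\qquad a_\bt=E\,C_\bt(\bx).
\]
Thus $a_\bt$ is the normalized coefficient $b_\bt/b_{\bf0}$ of the indicator function. It vanishes if $\bt$ has one or two nonzero entries. Define
\[
\beta_k=\sum_{|\bt|=k}a_\bt^2,\qquad
\lambda_k=\sum_{l=1}^m\sum_{|\bt|=k}\{E\,c_1(x_l)C_\bt(\bx)\}^2 .
\]
The second quantity is the squared norm of the alias matrix between the linear and the $k$th-order effects. The two criteria sequentially minimize $(\beta_1,\beta_2,\ldots)$ and $(\lambda_2,\lambda_3,\ldots)$, respectively.

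Since $c_1c_2=c_1/\sqrt2$ and $c_1^2=1+c_2/\sqrt2$, separating the cases $t_l=0,2,1$ gives
\begin{equation}\label{eq:lam}
\lambda_k=\sum_{|\bt|=k+1}\nu_1(\bt)a_\bt^2+\frac12\sum_{|\bt|=k-1}\nu_1(\bt)a_\bt^2
+\sum_{|\bt|=k-1}\ \sum_{l:\,t_l=0}\Big(a_\bt+\frac{a_{\bt+2\be_l}}{\sqrt2}\Big)^2 .
\end{equation}
This is a regrouping of Lemma 3.1 of Yang and Lin (2014). Let $\beta_{i,j}$ be the sum of $a_\bt^2$ over the words with $\nu_1(\bt)=i$ and $\nu_2(\bt)=j$. The first two cases of (\ref{eq:lam}) are
\begin{equation}\label{eq:lam3}
\lambda_2=3\beta_3,\qquad \lambda_3=4\beta_4-\tfrac32\beta_{2,1},\qquad\text{where }\beta_4=\beta_{4,0}+\beta_{2,1}.
\end{equation}
Expanding the squares in (\ref{eq:lam}) also gives the following lemma.

\begin{lemma}\label{le:change}
Suppose that $D$ and $D'$ have the same coefficients of degree at most $k$. Suppose also that $a_{\bt-2\be_l}=0$ whenever $|\bt|=k+1$, $t_l=2$ and $a_\bt(D)\ne a_\bt(D')$. Then the two arrays have the same $\beta_j$ for $j\le k$ and the same $\lambda_j$ for $j<k$, and
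\[
\lambda_k(D)-\lambda_k(D')=\sum_{|\bt|=k+1}\big(k+1-\tfrac32\nu_2(\bt)\big)\{a_\bt(D)^2-a_\bt(D')^2\}.
\]
\end{lemma}

We call an ordered pair $(D,D')$ of arrays of the same size a \textit{reversal of order $k$} if
\begin{gather*}
\beta_j(D)=\beta_j(D')\quad(j\le k),\qquad \lambda_j(D)=\lambda_j(D')\quad(2\le j<k),\\
\beta_{k+1}(D)\le\beta_{k+1}(D'),\qquad \lambda_k(D)>\lambda_k(D').
\end{gather*}
It is \textit{strict} if $\beta_{k+1}(D)<\beta_{k+1}(D')$. In that case $D$ has less $\beta$-aberration and $D'$ has less contamination. The \textit{loss} $L_k(n,m)$ is the largest value of $\lambda_k(D)/\lambda_k(D')$ over reversals of order $k$ with $m$ factors and at most $n$ runs. It is 1 if there is no reversal, and it may be infinite. All our lower bounds come from strict reversals.

\begin{example}
By (\ref{eq:lam3}), $L_2(n,m)=1$. Table 2 of Yang and Lin (2014) contains two $OA(18,3^5,2)$ with equal $\beta_3$ and with $(\beta_4,\lambda_3)=(2.922,7.984)$ and $(2.969,7.609)$. They form a strict reversal of order 3 with ratio about $1.05$, the largest ratio of that order in the table.
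\end{example}

\section{Approximate connection between the two criteria}\label{se:th}

Define
\[
\Phi_k=(k+1)\beta_{k+1}+m\beta_{k-1},
\]
and, for odd $k=2h-1$,
\[
\eta_k(n,m)=\Big(\frac{n}{m^{h+1}}\Big)^{1/h}.
\]
Our first result says that, at odd orders and for economical run sizes, the $\beta$-wordlength pattern determines the contamination up to a small relative error.

\begin{proposition}\label{pr:upper}
Let $k=2h-1\ge3$. There are positive constants $\kappa$ and $\kappa'$, depending only on $k$, such that every $OA(n,3^m,2)$ with $n\le\kappa m^h$ satisfies
\[
|\lambda_k-\Phi_k|\le\kappa'\,\eta_k(n,m)\,\lambda_k .
\]
\end{proposition}

No regularity, symmetry or optimality is assumed. The relative error is $O(1/m)$ when $n$ is proportional to $m$, and it is $O(m^{-1/h})$ over the whole range. The next result shows that an error of this size can reverse a ranking, even between arrays whose coefficients of degree at most $k$ are identical.

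\begin{proposition}\label{pr:lower}
Let $k=2h-1\ge3$. There are positive constants $\kappa_1,\kappa_2,\kappa_3$, depending only on $k$, with the following property. If $\kappa_1m\le n\le\kappa_2m^h$, then there is a strict reversal $(D,D')$ of order $k$, with $m$ factors and at most $n$ runs, such that $a_\bt(D)=a_\bt(D')$ for $|\bt|\le k$ and
\[
\lambda_k(D)\ge\{1+\kappa_3\,\eta_k(n,m)\}\,\lambda_k(D').
\]
\end{proposition}

Together the two propositions determine the order of the loss.

\begin{theorem}\label{th:odd}
For each odd $k=2h-1\ge3$ there are positive constants $\kappa_1,\ldots,\kappa_4$ such that, whenever $\kappa_1m\le n\le\kappa_2m^h$,
\[
1+\kappa_3\Big(\frac{n}{m^{h+1}}\Big)^{1/h}\le L_k(n,m)\le1+\kappa_4\Big(\frac{n}{m^{h+1}}\Big)^{1/h}.
\]
\end{theorem}

The reason for the upper bound is that a small run size forces heavy aliasing in words of even degree. Most of it falls on words whose entries are linear, and there the two criteria use proportional weights. Words of odd degree are not forced in this way, because mirror symmetry removes all of them. Accordingly, the loss at even orders does not tend to 1.

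\begin{theorem}\label{th:even}
Let $k\ge4$ be even. Then $L_k(n,m)\le7k+2$ for all $n$ and $m$. For every $\delta>0$ there is a constant $\kappa=\kappa(k,\delta)$ such that
\[
L_k(n,m)\ge\frac{4(k+1)}{k+4}-\delta\qquad\text{whenever }m\ge k+1\text{ and }n\ge\kappa m .
\]
\end{theorem}

\begin{remark}\label{re:inf}
For odd $k=2h-1\ge7$ and $m\ge h$, the loss is infinite once $n$ is large enough in terms of $k$ and $m$. To see this, let $Q_i=\sum_{|S|=i}\prod_{j\in S}\{-\sqrt2\,c_2(x_j)\}$, which is integer valued. For small rational $\theta>0$, the functions $3^{-m}(1+\theta Q_{h-1})$ and $3^{-m}(1+\theta Q_{h-1}+\theta Q_h)$ are the run frequencies of two arrays $D$ and $D'$ of a common size. Both have strength two because $h-1\ge3$. Their coefficients agree up to degree $k$, and $\beta_{k+1}(D)=0<\beta_{k+1}(D')$. Equation (\ref{eq:lam}) gives $\lambda_k(D)>0=\lambda_k(D')$.
\end{remark}

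\section{Comparison at the third order}\label{se:comp}

For strength two, the third order is the first at which the criteria can differ. Here we obtain a bound with explicit constants.

\begin{theorem}\label{th:three}
If $m<n<\binom m2$, then
\begin{equation}\label{eq:three}
L_3(n,m)\le1+\frac{9}{11+4\Theta},\qquad\text{where }\Theta=\frac{m^2-m-2n}{m+\sqrt{mn}} .
\end{equation}
In particular, if $n/m\to\infty$ and $n/m^2\to0$, then
\begin{equation}\label{eq:asym}
L_3(n,m)\le1+\Big(\frac94+o(1)\Big)\sqrt{\frac n{m^3}} .
\end{equation}
\end{theorem}

The bound applies to optimal designs. In any class of $OA(n,3^m,2)$, let $D$ have minimum $\beta$-aberration and let $D'$ have minimum contamination. Both minimize $\lambda_2=3\beta_3$, so $\beta_4(D)\le\beta_4(D')$. Hence $\lambda_3(D)\le L_3(n,m)\lambda_3(D')$.

\begin{example}
Inequality (\ref{eq:three}) gives $L_3(81,40)<1.132$ and $L_3(243,121)<1.045$. So a minimum $\beta$-aberration $OA(243,3^{121},2)$ has the same $\lambda_2$ as a minimum contamination array, and its $\lambda_3$ is at most $4.5\%$ larger. This holds over all regular and nonregular arrays, and neither optimum needs to be known.
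\end{example}

The constant in (\ref{eq:asym}) cannot be lowered, even for arrays with no second-order contamination.

\begin{theorem}\label{th:sharp}
Let $q\to\infty$ through the powers of $3$, and put $n=q^3$ and $m=\lfloor(2q^2)^{1/3}\rfloor(q-1)/2$. For all large $q$ there is a strict reversal $(D,D')$ of order $3$, consisting of two $OA(n,3^m,2)$ with $\lambda_2=0$, such that
\[
\frac{\lambda_3(D)}{\lambda_3(D')}=1+\Big(\frac94+o(1)\Big)\sqrt{\frac n{m^3}} .
\]
\end{theorem}

For each fixed $\gamma<1/2$, Theorem~\ref{th:three} gives $L_3=1+O(m^{-1/2})$ when $n\le\gamma m^2$. Extrapolating (\ref{eq:asym}) would suggest that a loss bounded away from 1 needs about $m^3$ runs. In fact it appears much earlier.

\begin{theorem}\label{th:jump}
We have $L_3(n,m)\le8/5$ for all $n$ and $m$. For every $\delta>0$ there is a constant $\kappa=\kappa(\delta)$ such that $L_3(n,m)\ge8/5-\delta$ whenever $m\ge4$ and $n\ge\kappa m^2$.
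\end{theorem}

Thus multiplying the run size by a constant, from $\gamma m^2$ to $\kappa m^2$, takes the loss from $1+O(m^{-1/2})$ to nearly its largest possible value.

\section{Concluding remarks}\label{se:re}

For three-level arrays of strength two with many factors and a run size proportional to the number of factors, $\beta$-aberration is an accurate substitute for contamination at each fixed odd order. Between arrays tied at lower orders, its relative loss is $O(1/m)$. This rate is attained once the constant of proportionality is large enough. At even orders $k\ge4$ the loss can then exceed a factor of two, so the contamination should be computed directly. For mirror-symmetric arrays the even-order contaminations vanish (Yang and Lin, 2014), and only the odd orders remain.

Our lower bounds concern the ranking of two arrays. We do not claim that these arrays are optimal under either criterion, and the gap between the two optima may be smaller than $L_k$. Two other questions are left open. One is the constant at which $L_3$ begins to stay away from 1 on the scale $n\asymp m^2$. The other is whether a similar jump occurs at $n\asymp m^h$ for odd $k=2h-1\ge5$.

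\appendix
\section{Proofs}

Constants implied by $O(\cdot)$ depend only on $k$. For $q$ a power of 3, $\Tr$ denotes the trace from $\F_q$ to $\F_3$. Let $\omega=e^{2\pi i/3}$. Then $c_1(x)=(\omega^x-\omega^{-x})/(i\sqrt2)$ and $c_2(x)=-(\omega^x+\omega^{-x})/\sqrt2$. So a word $\bt$ with support $S$ has the expansion
\begin{equation}\label{eq:char}
C_\bt(\bx)=\sum_{\sigma\in\{\pm1\}^S}\gamma_\sigma\,\omega^{\sum_{j\in S}\sigma_jx_j},\qquad|\gamma_\sigma|=2^{-|S|/2}.
\end{equation}
If $|\bt|$ is even, then $\gamma_\sigma$ is real and $\gamma_{-\sigma}=\gamma_\sigma$.

\subsection{Proof of Proposition~\ref{pr:upper}}

Choose two runs $\bx$ and $\by$ independently and uniformly. Put $\ell_j=c_1(x_j)c_1(y_j)$ and $g_j=c_2(x_j)c_2(y_j)$, and define $P_i$ by
\[
\prod_{j=1}^m(1+\ell_jw+g_jw^2)=\sum_{i\ge0}P_iw^i .
\]
Then $P_i=\sum_{|\bt|=i}C_\bt(\bx)C_\bt(\by)$. Writing $K=P_1=\sum_j\ell_j$, we have
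\[
\beta_i=EP_i,\qquad\lambda_k=E(KP_k).
\]
Logarithmic differentiation of the product gives
\begin{equation}\label{eq:newton}
iP_i=\sum_{j=1}^i\pi_jP_{i-j},\qquad\pi_1=K,\qquad\pi_2=\sum_{l=1}^m(2g_l-\ell_l^2).
\end{equation}
Each $\pi_j$ is a sum over $l$ of a fixed polynomial in $(\ell_l,g_l)$, so $\pi_j=O(m)$ for $j\le k+1$. Let $X=|K|+\sqrt m$. Induction in (\ref{eq:newton}) gives
\begin{equation}\label{eq:Pbound}
P_i=O(X^i)\quad(0\le i\le k),\qquad P_i=K^i/i!+O(mX^{i-2})\quad(2\le i\le k).
\end{equation}
Let $A=(EK^{2h})^{1/(2h)}$. We record for later use that, for any run size,
\begin{equation}\label{eq:crude}
\lambda_k=O(EX^{2h})=O(A^{2h}+m^h).
\end{equation}

With probability $1/n$ the same run is chosen twice. On this event $K=\sum_jc_1(x_j)^2$, whose conditional mean is $m$. Jensen's inequality therefore gives $A^{2h}\ge m^{2h}/n$, and so
\begin{equation}\label{eq:welch}
A^2\ge m^2n^{-1/h}\ge\kappa^{-1/h}m .
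\end{equation}
If $\kappa\le1$, then $(EX^{2h})^{1/(2h)}\le2A$. By (\ref{eq:Pbound}), $\lambda_k=A^{2h}/k!+O(mA^{2h-2})$. For small enough $\kappa$, this and (\ref{eq:welch}) yield
\begin{equation}\label{eq:lamlow}
\lambda_k\ge A^{2h}/(2\,k!).
\end{equation}

Now take expectations in (\ref{eq:newton}) with $i=k+1$ and add $m\beta_{k-1}$. We get
\begin{equation}\label{eq:err}
\Phi_k-\lambda_k=E\{(\pi_2+m)P_{k-1}\}+\sum_{j=3}^{k+1}E(\pi_jP_{k+1-j}).
\end{equation}
The variables $2g_l-\ell_l^2+1$ are bounded and have mean zero. They are pairwise independent because the array has strength two. Hence $E(\pi_2+m)^2=O(m)$. Since $\pi_2+m=O(m)$ and $h\ge2$, it follows that $E|\pi_2+m|^h=O(m^{h-1})$.

By H\"older's inequality with exponents $h$ and $h/(h-1)$, the first term of (\ref{eq:err}) is $O(m^{1-1/h}A^{2h-2})$. The other terms are $O(mA^{2h-3})$. This is also $O(m^{1-1/h}A^{2h-2})$, because $A\ge\sqrt m$ and $h\ge2$. Using (\ref{eq:lamlow}) and then (\ref{eq:welch}), we conclude that
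\[
|\Phi_k-\lambda_k|/\lambda_k=O(m^{1-1/h}A^{-2})=O(n^{1/h}m^{-1-1/h}).\tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{pr:lower}}

Let $q$ be the largest power of 3 with $(4h-1)q\le m$. Let $d=3^e$ satisfy
\begin{equation}\label{eq:d}
d\ge(3h)^h,\qquad d^h\le q^{h-1}.
\end{equation}
The value of $d$ is chosen in Part 5. These conditions imply that each of $1/d$, $q^{-1/2}$ and $d/q$ is at most $1/(3h)$.

\medskip\noindent\textit{Part 1: a partition of $\F_q$.}
Take an $\F_3$-linear surjection $\psi:\F_q\to\F_3^e$ and put $\phi(p)=\psi(p^2)$. Call an ordered pair $(p,p')$ \textit{matched} if $\phi(p)=\phi(p')$. Since $p^2-p'^2=(p+p')(p-p')$, the number of matched pairs with sum $v$ is
\[
R(v)=q/d+b\,I(v=0),\qquad\text{where }b=q-q/d.
\]
The number with difference $v$ is the same. The total number of matched pairs is $\rho=q^2/d+b$, which lies between $q^2/d$ and $2q^2/d$. The Fourier transform $\sum_vR(v)\omega^{\Tr(wv)}$ equals $\rho$ for $w=0$ and $b$ otherwise. Hence the $j$-fold convolution of $R$ is
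\begin{equation}\label{eq:conv}
R^{*j}(v)=(\rho^j-b^j)/q+b^jI(v=0).
\end{equation}
Also $\sum_c(|\phi^{-1}(c)|-q/d)^2=\rho-q^2/d\le q$. So every class $\phi^{-1}(c)$ has at most $q/d+\sqrt q$ elements.

\medskip\noindent\textit{Part 2: two arrays.}
We use the following standard fact, which comes from the duals of binary BCH codes (see Hedayat, Sloane and Stufken, 1999, Chapter 5). For every $s\ge2h$ there is a two-level orthogonal array of strength $2h$ with $s$ columns and at most $(2s)^h$ runs. Let $(\varepsilon_{i,c})$, for $1\le i\le6h$ and $c\in\F_3^e$, be a uniformly chosen run of such an array with levels $\pm1$.

Take $12h$ groups of columns $(g,p)$, where $1\le g\le12h$ and $p\in\F_q$. Define a run by
\begin{equation}\label{eq:run}
x_{g,p}=\varepsilon_{\lceil g/2\rceil,\phi(p)}\,\{\Tr(up)+z_g\}\in\F_3 .
\end{equation}
Here $\varepsilon$, $u$ and $z$ are independent, $u$ is uniform on $\F_q$, and $z$ is uniform on a hyperplane of $\F_3^{12h}$. The hyperplane is $\sum_{g\in J}z_g=0$ for $D$ and $\sum_{g\in J'}z_g=0$ for $D'$, where
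\[
J=\{1,\ldots,2h\},\qquad J'=\{2h+1,\ldots,4h-1\}.
\]
The two arrays have the same run size. It is at most $\kappa_0qd^h$ for a constant $\kappa_0\ge1$ depending only on $h$.

Both arrays have strength two. Indeed, fix $\varepsilon$. Two columns of one group are then jointly uniform, because $z_g$ and $\Tr(u(p-p'))$ are independent and uniform. Two columns of different groups are jointly uniform, because $|J|,|J'|\ge3$ makes any two $z_g$ independent and uniform.

\medskip\noindent\textit{Part 3: their coefficients.}
Let $|\bt|\le2h$. Since $c_1$ is odd and $c_2$ is even, the signs contribute to $C_\bt$ one factor $\varepsilon_{\lceil g/2\rceil,\phi(p)}$ for each linear entry of $\bt$. Thus $a_\bt=0$ in both arrays unless every sign occurs an even number of times. Assume this \textit{sign condition}. In particular, $|\bt|$ is even.

Apply (\ref{eq:char}) to the values $\Tr(up)+z_g$. The character indexed by $\sigma$ has mean 1 or 0. Its mean is 1 exactly when $\sum\sigma_{g,p}\,p=0$ and the vector of group totals $(\sum_p\sigma_{g,p})_g\in\F_3^{12h}$ is a multiple of the indicator vector of $J$ (for $D$) or of $J'$ (for $D'$). The terms in which all totals vanish are the same for both arrays. We list the other terms.

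For $D$, the word must meet all $2h$ groups of $J$. So it consists of one linear entry $(g,p_g)$ for each $g\in J$, and $\sigma=\pm(1,\ldots,1)$. The conditions become
\begin{equation}\label{eq:sol}
(p_{2i-1},p_{2i})\text{ is matched for }1\le i\le h,\qquad p_1+\cdots+p_{2h}=0 .
\end{equation}
There are $T=R^{*h}(0)$ solutions. Each gives a word with $a_\bt(D)^2=4^{1-h}$. Also $a_\bt(D')=0$, because the total in group 1 cannot vanish.

For $D'$, the word must meet all $2h-1$ groups of $J'$, so its degree is $2h$. The one additional degree cannot lie outside $J'$, since it would create a nonzero total there. It must lie in group $4h-1$, since otherwise the sign of the single entry in that group would occur only once. So the word has one linear entry $(g,p_g)$ for each $2h+1\le g\le4h-2$. In group $4h-1$ it has either two linear entries $p\ne p'$ or one quadratic entry $p$, and in the latter case we put $p'=p$.

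Up to an overall sign, $\sigma$ equals $1$ on the single entries and on a quadratic entry, and $-1$ on two linear entries of group $4h-1$. As $p=-2p$, in both cases the conditions are
\[
(p_{2i-1},p_{2i})\text{ is matched for }h<i<2h,\qquad(p,p')\text{ is matched},\qquad\sum_{g=2h+1}^{4h-2}p_g=p+p'.
\]
Replacing $(p,p')$ by $(-p,-p')$ shows that there are again $T$ ordered solutions. Exactly $N=\rho^{h-1}$ of them have $p=p'$. We obtain $N$ words with one quadratic entry and $a_\bt(D')^2=2\cdot4^{1-h}$. We also obtain $(T-N)/2$ words with no quadratic entry and $a_\bt(D')^2=4^{1-h}$.

All these words have $a_\bt(D)=0$, because the total in group $2h+1$ cannot vanish. Removing a quadratic entry from one of them leaves a nonzero total in group $2h+1$ and a zero total in group $4h-1$. The resulting coefficient is therefore zero in both arrays. Hence $D$ and $D'$ satisfy the hypotheses of Lemma~\ref{le:change}. They continue to do so if the same columns are deleted from both.

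\medskip\noindent\textit{Part 4: balancing $\beta_{k+1}$.}
Put $\Delta=(T-N)/2+2N$. By (\ref{eq:conv}), $T\ge\rho^h/q\ge Nq/d\ge3N$, so $T\ge\Delta$. For fixed $p_1$, the number of solutions of (\ref{eq:sol}) is
\[
\sum_{p_2:\,\phi(p_2)=\phi(p_1)}R^{*(h-1)}(-p_1-p_2)
\le\Big(\frac qd+\sqrt q\Big)\frac Nq+q^{h-1}
\le\Big(\frac1d+\frac1{\sqrt q}+\frac dq\Big)N\le\frac Nh .
\]
Here we used $q^{h-1}/N\le(d/q)^{h-1}\le d/q$.

Delete columns of group 1 from both arrays, one at a time, until the number $T^*$ of surviving solutions of (\ref{eq:sol}) first falls below $\Delta$. Then $\Delta-N/h\le T^*<\Delta$. Next delete columns from the groups $g\ge4h$ until exactly $m$ columns remain. This is possible because $(4h-1)q\le m<(12h-3)q$. Now
\[
\beta_{k+1}(D)-\beta_{k+1}(D')=4^{1-h}(T^*-\Delta)<0,
\]
while Lemma~\ref{le:change} gives
\begin{equation}\label{eq:gap}
\lambda_k(D)-\lambda_k(D')=4^{1-h}\{2h(T^*-\Delta)+3N\}\ge4^{1-h}\rho^{h-1}.
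\end{equation}
So $(D,D')$ is a strict reversal of order $k$.

\medskip\noindent\textit{Part 5: the ratio.}
We bound $\lambda_k(D')$ by (\ref{eq:crude}). The moment
\[
EK^{2h}=\sum_{j_1,\ldots,j_{2h}}\{E\,c_1(x_{j_1})\cdots c_1(x_{j_{2h}})\}^2
\]
cannot decrease when columns are added, so we may restore the deleted columns. Then $K=\sum_gK_g$, where $K_g$ is the contribution of group $g$. For two runs with parameters $(\varepsilon,u,z)$ and $(\varepsilon',u',z')$,
\[
K_g=\sum_c\varepsilon_{\lceil g/2\rceil,c}\,\varepsilon'_{\lceil g/2\rceil,c}\,K_{g,c},\qquad
K_{g,c}=\sum_{\phi(p)=c}c_1(\Tr(up)+z_g)\,c_1(\Tr(u'p)+z'_g).
\]
Let $f_c(w)=\sum_{\phi(p)=c}\omega^{\Tr(wp)}$. Since $c_1(x)c_1(y)=\operatorname{Re}(\omega^{x-y}-\omega^{x+y})$, we have
\[
|K_{g,c}|\le|f_c(u-u')|+|f_c(u+u')|.
\]
By Part 1, $\sum_c|f_c(w)|^2$ equals $\rho$ for $w=0$ and $b$ otherwise. So $V=\sum_cK_{g,c}^2$ is always at most $4\rho$. It is at most $4q$ unless $u=\pm u'$, an event of probability at most $2/q$.

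Given $(u,z,u',z')$, the sign products in $K_g$ are uniform and $2h$-wise independent. Expanding the power shows that the conditional mean of $K_g^{2h}$ is at most $(2h-1)!!\,V^h$. Minkowski's inequality over the $12h$ groups gives $EK^{2h}=O(q^h+\rho^h/q)$. By (\ref{eq:d}), $\rho^h/q\ge q^{2h-1}/d^h\ge q^h$. Since $m=O(q)$, (\ref{eq:crude}) yields $\lambda_k(D')=O(\rho^h/q)$. Together with (\ref{eq:gap}), this shows that $\lambda_k(D)/\lambda_k(D')-1$ is at least a positive constant times $q/\rho$, and $q/\rho\ge d/(2q)$.

Finally, let $d$ be the largest power of 3 with $\kappa_0qd^h\le n$. If $\kappa_1$ is large and $\kappa_2\le1$, the assumption $\kappa_1m\le n\le\kappa_2m^h$ ensures that $q$ and $d$ exist and that the first condition in (\ref{eq:d}) holds. The second holds if $\kappa_2\le(12h)^{-h}$. By maximality $d>\frac13\{n/(\kappa_0q)\}^{1/h}$, and therefore $d/q\ge\frac13\kappa_0^{-1/h}\eta_k(n,m)$.\qed

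\subsection{Proof of Theorem~\ref{th:odd}}

The lower bound is Proposition~\ref{pr:lower}. For the upper bound, write $\eta=\eta_k(n,m)$. Decrease $\kappa_2$ so that Proposition~\ref{pr:upper} applies and $\kappa'\eta\le1/2$. Any reversal with at most $n$ runs satisfies
\[
(1-\kappa'\eta)\lambda_k(D)\le\Phi_k(D)\le\Phi_k(D')\le(1+\kappa'\eta)\lambda_k(D').
\]
Hence $L_k(n,m)\le1+4\kappa'\eta$.\qed

\subsection{Proof of Theorem~\ref{th:even}}\label{ap:even}

A word of odd degree has a linear entry. So (\ref{eq:lam}) gives $\beta_{k+1}\le\lambda_k$ and $\beta_{k-1}\le2\lambda_k$. Apply $a^2\le2(a+a'/\sqrt2)^2+a'^2$ to the terms of the last sum in (\ref{eq:lam}). This gives
\[
(m-k+1)\beta_{k-1}\le2\lambda_k+(k/2)\beta_{k+1}.
\]
Combining the three inequalities, $\Phi_k\le(7k/2+1)\lambda_k$. In the other direction, $(a+a'/\sqrt2)^2\le2a^2+a'^2$ gives $\lambda_k\le(k+1)\beta_{k+1}+2m\beta_{k-1}\le2\Phi_k$. A reversal has $\Phi_k(D)\le\Phi_k(D')$, so $L_k\le7k+2$.

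For the lower bound, consider two words on $k+1$ factors. The word $\bt$ is $(1,\ldots,1)$, and $\bt'$ has one linear entry and $k/2$ quadratic entries. Both have degree $k+1$ and at least three nonzero entries. Each contrast is a constant multiple of an integer-valued function. We can therefore choose small $0<\theta<\theta'$, with $\theta/\theta'$ as close to 1 as we wish, such that
\[
3^{-(k+1)}(1+\theta C_\bt)\qquad\text{and}\qquad3^{-(k+1)}(1+\theta'C_{\bt'})
\]
are probability distributions with rational values. Clearing denominators gives two arrays of strength two. Their common run size does not depend on $m$. Apart from $a_{\bf0}$, their only nonzero coefficients are $a_\bt=\theta$ and $a_{\bt'}=\theta'$, respectively.

Let $H$ be the array whose columns are $m-k-1$ pairwise nonproportional nonzero linear forms on a vector space over $\F_3$ of size $O(m)$. Its runs are closed under negation, so its coefficients of odd degree vanish. Form $D$ and $D'$ by pairing every run of each small array with every run of $H$. Coefficients multiply under this product. So $D$ and $D'$ have the same coefficients up to degree $k$, and the only nonzero coefficient of degree $k\pm1$ is $\theta$ in $D$ and $\theta'$ in $D'$. Thus
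\[
\beta_{k+1}(D)=\theta^2<\theta'^2=\beta_{k+1}(D'),\qquad
\lambda_k(D)=(k+1)\theta^2,\qquad\lambda_k(D')=(1+k/4)\theta'^2 .
\]
Taking $\theta/\theta'$ close enough to 1 completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:three}}

Consider an array with $n'\le n$ runs, and put $M=\binom m2$. Let $U$ be the $n'\times M$ matrix with columns $c_1(x_i)c_1(x_j)/\sqrt{n'}$ for $i<j$, and let $G=U^TU$. The diagonal entries of $G$ equal 1. A word with four linear entries accounts for six entries of $G$, each equal to $a_\bt$. A word with two linear entries and one quadratic entry accounts for two, each equal to $a_\bt/\sqrt2$. Hence
\begin{equation}\label{eq:gram}
\tr G=M,\qquad\tr G^2=M+6\beta_{4,0}+\beta_{2,1}.
\end{equation}

The $m$ vectors $v_l=c_2(x_l)/\sqrt{n'}$ are orthonormal, and $\beta_{2,1}=\sum_lv_l^TUU^Tv_l$. The trace of a symmetric matrix on an $m$-dimensional subspace is at most the sum of its $m$ largest eigenvalues. So $\beta_{2,1}\le\tau$, where $\tau$ is that sum for $UU^T$. There are at most $n-m$ other eigenvalues, and they sum to $M-\tau$. By the Cauchy--Schwarz inequality,
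\[
6\beta_{4,0}+\beta_{2,1}\ge\frac{\tau^2}m+\frac{(M-\tau)^2}{n-m}-M
=\frac{n\tau^2/m-2M\tau+M(M-n+m)}{n-m}.
\]
Put $Y=\{nM(M-n+m)/m\}^{1/2}$. Then $Y\le M\sqrt{n/m}$ and $Y^2-M^2=M(n-m)(M-n)/m$. By the arithmetic--geometric mean inequality, the last display is at least
\[
\frac{2(Y-M)}{n-m}\,\tau=\frac{2M(M-n)}{m(Y+M)}\,\tau\ge\frac{2(M-n)}{\sqrt{mn}+m}\,\tau=\Theta\tau\ge\Theta\beta_{2,1}.
\]
Therefore $6\beta_4\ge(\Theta+5)\beta_{2,1}$, and (\ref{eq:lam3}) gives
\[
\frac{4\Theta+11}{\Theta+5}\,\beta_4\le\lambda_3\le4\beta_4 .
\]
For a reversal $(D,D')$, apply the upper bound to $D$ and the lower bound to $D'$. This proves (\ref{eq:three}). If $n/m\to\infty$ and $n/m^2\to0$, then $\Theta\sim\sqrt{m^3/n}\to\infty$, and (\ref{eq:asym}) follows.\qed

\subsection{Proof of Theorem~\ref{th:sharp}}

In this proof put $d=(q-1)/2$, $B=\lfloor(2q^2)^{1/3}\rfloor$ and $W=m^4/(24n)$. Then $m=Bd$, and
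\begin{equation}\label{eq:par}
m^3/n\sim d^2,\qquad W\sim md^2/24\sim B^4q/384 .
\end{equation}

\medskip\noindent\textit{Part 1: a parent array.}
The runs are the $q^3$ monic cubic polynomials $f$ over $\F_q$. The columns are the pairs $(s,\alpha)$, where $s\in\F_q$ and $\alpha$ ranges over $d$ representatives of $\F_q^*/\{\pm1\}$. The entry is $\Tr(\alpha f(s))$. The columns with a given $s$ form a \textit{block}. Each block is a replicated regular $OA(q,3^d,2)$ and is closed under negation.

The values of $f$ at any three points are independent and uniform. So the coefficient of a word meeting at most three blocks is the product of the coefficients of its parts in those blocks. It follows that the parent has strength two and $\beta_3=0$. It also follows that a word of degree 4 with nonzero coefficient either lies in one block or has one linear entry in each of four blocks.

Within a block, (\ref{eq:char}) shows that a nonzero coefficient requires a relation $\sum\sigma_j\alpha_j=0$ with all $\sigma_j=\pm1$. On three or four columns such a relation is unique up to sign. Otherwise the sum or the difference of two of them would be a nontrivial relation on at most two columns. A triple with a relation gives three words of degree 4, each with $a_\bt^2=1/2$. A quadruple with a relation gives one word, with $a_\bt^2=1/4$.

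Each pair of columns in a block lies in two such triples. Each linearly independent triple lies in four such quadruples, and a dependent triple lies in none. There are $d(d-1)(d-4)$ ordered independent triples. So a full block contributes
\begin{equation}\label{eq:block}
d(d-1)/2\ \text{ to }\beta_{2,1},\qquad d(d-1)(d-4)/24\ \text{ to }\beta_{4,0}.
\end{equation}

Now take four distinct points $s_1,\ldots,s_4$ and put $\mu_i=\prod_{j\ne i}(s_i-s_j)^{-1}$. By Lagrange interpolation, $(f(s_i))_i$ is uniform on the affine hyperplane $\sum_i\mu_if(s_i)=1$. The mean of $\omega^{\Tr\sum_i\sigma_i\alpha_if(s_i)}$ is therefore $\omega^{\Tr\theta}$ if $(\sigma_i\alpha_i)_i=\theta(\mu_i)_i$ for some $\theta\in\F_q^*$, and is zero otherwise. Each pair $\pm\theta$ determines one word. Its squared coefficient is $1/4$ if $\Tr\theta=0$ and $1/16$ otherwise. Every column of the four blocks lies in exactly one of these $d$ words, and their total contribution to $\beta_{4,0}$ is
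\begin{equation}\label{eq:cross}
\frac{q/3-1}{2}\cdot\frac14+\frac q3\cdot\frac1{16}=\frac{q-2}{16}.
\end{equation}

\medskip\noindent\textit{Part 2: the array $D'$.}
Let $D'$ consist of $B$ full blocks. By (\ref{eq:par})--(\ref{eq:cross}),
\[
\beta_{2,1}(D')=\frac{m(d-1)}2,\qquad
\beta_{4,0}(D')=\frac{m(d-1)(d-4)}{24}+\binom B4\frac{q-2}{16}\sim2W .
\]
Hence $\beta_4(D')\sim2W$ and $\lambda_3(D')\sim8W\sim md^2/3$.

\medskip\noindent\textit{Part 3: the array $D$.}
Fix $B_1=\lfloor q^{3/4}\rfloor$ blocks and put $w=\lceil m/B_1\rceil=O(q^{11/12})$. Assign to each of these blocks a number in $\{w-1,w\}$, so that the numbers sum to $m$. Let $\mathcal F$ be the family of subarrays that take the assigned number of columns from each block. Every member has $\beta_{2,1}\le mw/2=o(md)$. The words within blocks contribute $O(mw^2)=o(W)$ to its $\beta_4$.

In a uniformly chosen member of $\mathcal F$, the expected contribution of the other words is at most
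\[
\binom{B_1}4\frac{q-2}{16}\Big(\frac wd\Big)^4\sim W .
\]
So some member has $\beta_4\le(1+o(1))W$.

Since $w\le(q/3-1)/2$ for large $q$, another member uses only columns with $\Tr\alpha=0$. In that array $f$, $f+1$ and $f-1$ give the same run. Its matrix $G$ in (\ref{eq:gram}) thus has rank at most $n/3$, and $M+6\beta_4\ge\tr G^2\ge3M^2/n$. As $n=o(m^2)$, this gives $\beta_4\ge(3-o(1))W$.

Pass from the first member to the second by exchanging one column within a block at each step. In any member of $\mathcal F$, a column lies in $O(B_1^3+w^2)=O(q^{9/4})$ words of degree 4 with nonzero coefficient. Since $md$ has order $q^{8/3}$, each step changes $\beta_4$ by $o(md)$. Let $D$ be the array just before $\beta_4$ first reaches or exceeds $\beta_4(D')$. Then
\[
\beta_4(D')-o(md)\le\beta_4(D)<\beta_4(D').
\]
Both arrays have $\beta_3=\lambda_2=0$, and (\ref{eq:lam3}) gives
\[
\lambda_3(D)-\lambda_3(D')=\tfrac32\beta_{2,1}(D')+o(md)=\big(\tfrac34+o(1)\big)md .
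\]
Dividing by $\lambda_3(D')\sim md^2/3$ gives $(9/4+o(1))/d$. The result follows from (\ref{eq:par}).\qed

\subsection{Proof of Theorem~\ref{th:jump}}

By (\ref{eq:lam3}), $\frac52\beta_4\le\lambda_3\le4\beta_4$, which gives the upper bound.

For the lower bound we recall a standard array of strength four with $O(m^2)$ runs. Let $q$ be the least power of 3 with $q\ge m$. Take the columns $\Tr(up^2+vp)+z$ for $p\in\F_q$, with runs $(u,v,z)\in\F_q^2\times\F_3$. A linear relation among at most four of these columns has, up to sign, the coefficients $(1,-1)$, $(1,1,1)$ or $(1,1,-1,-1)$. The first forces $p_1=p_2$. The second forces $p_3=-p_1-p_2$ and $0=\sum p_i^2=2(p_1-p_2)^2$. The third forces $\{p_1,p_2\}$ and $\{p_3,p_4\}$ to have the same sum and the same product. None of these is possible for distinct points, so the strength is four.

Let $H$ consist of $m-4$ of these columns. Repeat the product construction of Section~\ref{ap:even} with this $H$ and with $\bt=(1,1,1,1)$ and $\bt'=(1,1,2,0)$. The run size is at most a constant multiple of $m^2$, with the constant depending only on $\theta$ and $\theta'$. The only nonzero coefficient of degree between 1 and 4 is $\theta$ in $D$ and $\theta'$ in $D'$. So $\beta_4(D)=\theta^2<\theta'^2=\beta_4(D')$, while $\lambda_3(D)=4\theta^2$ and $\lambda_3(D')=\frac52\theta'^2$. Taking $\theta/\theta'$ close enough to 1 gives a strict reversal with ratio at least $8/5-\delta$.\qed

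\end{document}
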